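# Information in quantized arrays

Claude

*Autonomous unpublished manuscript*

## A 0 dB threshold under worst-case Gaussian interference

A weak signal in white Gaussian noise keeps the fraction $2/\pi$ of its Fisher information when each sample is reduced to its sign [1], [2]. This figure supports the use of coarse analog-to-digital converters (ADCs) in large sensor arrays. Arrays, however, must also cancel interference that is correlated across channels, and cancellation relies on the linearity that a coarse ADC destroys. Does a constant fraction of the information still survive?

The quantized likelihood is logconcave in the location parameter, as stated in [3] and proved in [4], so exact inference on the location is a convex problem. Logconcavity does not say how much curvature is left. Accordingly, the sample complexity guarantees in [5], [6] depend on an information-preservation parameter of the quantizer. The worst-case loss for a scalar input is studied in [2], and error bounds for explicit one-bit covariance estimators are given in [8]. Moment bounds on the information [7] can be evaluated for a given array. Applied to the raw ADC outputs, however, they can fall short by a factor proportional to the array size, as we illustrate at the end.

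In this paper, we answer the question for $n$ channels with white Gaussian noise, bounded means, and Gaussian interference whose power in each channel is at most $S$ times that of the noise. All results concern the worst case over the interference covariance.

- If $S<1$, one bit per channel keeps a constant fraction of the information on the mean, uniformly in $n$. A fixed, sufficiently large number of bits keeps almost all the information on the mean and the full covariance.
- If $S>1$, every fixed ADC, however many bits it has, keeps the fraction $n^{-(S-1)/(S+1)+o(1)}$ of the information on the mean.

For $S>1$, we also determine the dynamic range and the number of levels needed to keep the loss on the mean bounded, with exact leading constants. To our knowledge, these thresholds are new.

## FISHER INFORMATION

Let
$$y=v+w,\qquad v=\mu+u,\qquad u\sim\mathcal N(0,\Gamma),\quad w\sim\mathcal N(0,I_n),$$
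with $u$ and $w$ independent, and write $\Sigma=\Gamma+I$. We fix $S>0$ and $M\ge0$ and assume only that
$$\Gamma\succeq0,\qquad \Gamma_{ii}\le S,\qquad |\mu_i|\le M\quad\text{for all }i. \tag{1}$$
In particular, $\Gamma$ may have eigenvalues as large as $nS$.

A change of $\mu$ in direction $b$ has score $b^T\Sigma^{-1}(y-\mu)$ and Fisher information $b^T\Sigma^{-1}b$. When $\mu$ and $\Sigma$ both vary, the scores are exactly the centered polynomials $q(y)$ of degree at most two, and the information is $\operatorname{Var}q$.

We will need three bounds for a score with $\operatorname{Var}q=1$:
$$E|\nabla q|^2\le2,\qquad \sum_i(\partial_i^2q)^2\le2,\qquad E\big[(\nabla q^T\Sigma\nabla q)^2\big]\le12. \tag{2}$$
To see these, put $g=\Sigma^{-1/2}(y-\mu)$ and write $q=a^Tg+\frac12(g^THg-\operatorname{tr}H)$ with $H$ symmetric. Then $|a|^2+\frac12\|H\|_F^2=1$, so $\nabla q^T\Sigma\nabla q=|a+Hg|^2$ has mean at most 2. The first two bounds follow from $\Sigma\succeq I$. The third follows from Minkowski's inequality and $EX^4\le3(EX^2)^2$ for Gaussian $X$. More generally, every Gaussian $X$, centered or not, satisfies
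$$\|X^2\|_{L^k}\le C_k\,EX^2\qquad(k<\infty). \tag{3}$$

## FISHER INFORMATION WITH QUANTIZED MEASUREMENTS

An ADC $Q$ is given by a finite, nonempty set of thresholds, and reports the interval, or cell, that contains its input. It has *range $R$ and step $\Delta$* if its thresholds lie in $[-R,R]$ and cut that interval into pieces of length at most $\Delta$.

We observe $z_i=Q(y_i)$. If $q$ is a score of $y$, the corresponding score of $z$ is $E[q\mid z]$. The fraction of information kept is therefore
$$\operatorname{eff}(q)=\frac{\operatorname{Var}E[q\mid z]}{\operatorname{Var}q}=1-\frac{E\operatorname{Var}(q\mid z)}{\operatorname{Var}q}.$$
Let $\eta_n^{\rm loc}(Q)$ be its infimum over all models satisfying (1) and all nonzero scores of degree one. Define $\eta_n^{\rm all}(Q)$ in the same way with degree at most two. Quantization inflates Cramér–Rao bounds by a factor of at most $1/\eta_n^{\rm loc}$ when $\Sigma$ is known, and at most $1/\eta_n^{\rm all}$ when it is not.

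Our three results are proved at the end of this section.

**Theorem 1** (A threshold at 0 dB).

a) If $S<1$, every ADC has $\inf_n\eta_n^{\rm loc}>0$.

b) If $S<1$ and $\varepsilon>0$, some ADC has $\eta_n^{\rm all}\ge1-\varepsilon$ for all $n$.

c) If $S>1$, every fixed ADC has $\eta_n^{\rm loc}=n^{-(S-1)/(S+1)+o(1)}$.

d) For the sign quantizer and $M=0$, we have $\eta_n^{\rm loc}\ge\frac12\sqrt{1-S}$ if $S<1$, and $\eta_n^{\rm loc}\to0$ if $S=1$.

**Theorem 2** (The required range). Fix $S>1$, $r\ge0$ and $\Delta>0$. Let $Q_n$ have step $\Delta$ and range $R=(r+o(1))\sqrt{\ln n}$.

a) If $r<\sqrt S-1$, then $\eta_n^{\rm loc}(Q_n)=n^{-\alpha+o(1)}$ and $\eta_n^{\rm all}(Q_n)\le n^{-2\alpha+o(1)}$, where $\alpha\in(0,1)$ solves
$$\sqrt{S(1-\alpha)}-\sqrt{1+\alpha}=r. \tag{4}$$

b) If $r>\sqrt S-1$, then $\liminf\eta_n^{\rm loc}(Q_n)>0$. If also $\Delta\le1$, then $\liminf\eta_n^{\rm all}(Q_n)\ge1-\Delta^2/4$.

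**Theorem 3** (The required number of levels). Fix $S>1$ and $\varepsilon\in(0,1)$, and put
$$L_n=\ln\ln n\Big/\ln\frac{\sqrt S+1}{\sqrt S-1}.$$
For large $n$, there are ADCs $Q_n$ with at most $(1+\varepsilon)L_n$ thresholds such that $\liminf\eta_n^{\rm loc}(Q_n)>0$. Every sequence with at most $(1-\varepsilon)L_n$ thresholds has $\eta_n^{\rm loc}(Q_n)\to0$.

The argument in [4] rests on Prékopa's theorem. Ours rests on its quantitative form.

**Theorem 4** (Brascamp–Lieb [9, Th. 4.1]). Let $g$ have density proportional to $e^{-V}$ on $\mathbb R^n$, with $V$ of class $C^2$ and $\nabla^2V\succ0$. Every $C^1$ function $F$ of finite variance satisfies
$$\operatorname{Var}F(g)\le E\big[\nabla F^T(\nabla^2V)^{-1}\nabla F\big].$$

The idea is to condition on $v$, which makes the channels independent, and to apply Theorem 4 to the law of $v$ given $z$. A two-level decomposition of this kind is used for spin systems in [10].

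For a cell $K$ and $t\in\mathbb R$, define
$$p_K(t)=P(t+w_1\in K),\qquad D_K=-(\ln p_K)'',\qquad \mathcal I=\sum_K (p_K')^2/p_K .$$
Thus $\mathcal I(t)$ is the information of one channel at input $t$. Let $d(t)$ be the distance from $t$ to the nearest threshold. Lemma 5, in the next section, shows that
$$D_K(t)=1-\operatorname{Var}(w_1\mid t+w_1\in K)\ge\tfrac12e^{-d(t)^2/2},\qquad (D_K')^2\le4D_K, \tag{5}$$
$$\mathcal I(t)\le\min\{1,\,(1+s)e^{-s^2/2}\}\quad\text{for }0\le s\le d(t). \tag{6}$$

Write $D_i=D_{z_i}(v_i)$ and $D=\operatorname{diag}(D_i)$. Represent $v=\mu+\Gamma^{1/2}g$ with $g$ standard normal. Given $z$, the negative log-density of $g$ has Hessian $I+\Gamma^{1/2}D\Gamma^{1/2}$. Theorem 4 yields
$$\operatorname{Var}(F(v)\mid z)\le E[\nabla F^TW\nabla F\mid z],\qquad W=\Gamma^{1/2}(I+\Gamma^{1/2}D\Gamma^{1/2})^{-1}\Gamma^{1/2}. \tag{7}$$
Clearly $W\preceq\Gamma$. The Woodbury identity gives $D-DWD=(\Gamma+D^{-1})^{-1}$, so also $W\preceq D^{-1}$.

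**Lemma 1** (Quantization as noise of random variance). The Fisher matrix $J$ of $z$ with respect to $\mu$ satisfies
$$J\succeq E\big[(\Gamma+D^{-1})^{-1}\big]\succeq\big(\Gamma+E[D^{-1}]\big)^{-1}.$$
In particular, if $E[D_i^{-1}]\le A$ for all $i$, then $J\succeq\Sigma^{-1}/A$.

*Proof:* Fix $z$ and put $\ell(v)=\sum_i\ln p_{z_i}(v_i)$. Differentiating $P_\mu(z)=E\,e^{\ell(\mu+u)}$ twice gives
$$-b^T\nabla_\mu^2\ln P_\mu(z)\,b=E[b^TDb\mid z]-\operatorname{Var}(b^T\nabla\ell(v)\mid z).$$
The gradient of $b^T\nabla\ell$ is $-Db$. By (7), the right side is at least $E[b^T(D-DWD)b\mid z]$. Averaging over $z$ proves the first inequality. The second is Jensen's inequality for the matrix inverse. The last claim follows because $D_i\le1$, so $A\ge1$. ∎

Above 0 dB, rare large inputs can make $E[D_i^{-1}]$ infinite. We therefore choose a level $T\in(0,\infty]$ and define the set of *overdriven* channels
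$$O=\{i:|u_i|>T\},\qquad P(i\in O)\le p:=e^{-T^2/(2S)}.$$
For a vector $a$, let $a_O$ be $a$ with its entries outside $O$ set to zero.

**Lemma 2** (Discarding overdriven channels). Suppose $p\le1/16$ and $E[D_i^{-1}1_{i\notin O}]\le A$ for all $i$. Then, for an absolute constant $c>0$,
$$J\succeq\frac{c}{1+A+Snp^2}\,\Sigma^{-1}.$$

*Proof:* Normalize $b^T\Sigma^{-1}b=1$ and put $X=b^T(\Gamma+D^{-1})^{-1}b$. Lemma 1 gives $b^TJb\ge EX$. By Cauchy–Schwarz, every $f\ne0$ satisfies
$$X\ge\frac{(f^Tb)^2}{f^T\Gamma f+f^TD^{-1}f}.$$

Suppose first that $p|b|\le1/16$. Put $a=\Sigma^{-1}b$, so that $a^Tb=1$, $|a|\le1$ and $a^T\Gamma a\le1$. Take $f=a-a_O$. By Markov's inequality, each of the bounds
$$|a_O^Tb|\le\tfrac12,\qquad \sum_{i\in O}|a_i|\le8p\sqrt n,\qquad f^TD^{-1}f\le8A$$
holds with probability at least $7/8$. Since $|\Gamma_{ij}|\le S$, the second implies $f^T\Gamma f\le2+128Snp^2$. Hence $X\ge(8+512Snp^2+32A)^{-1}$ with probability at least $5/8$.

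If $p|b|>1/16$, take $f=b-b_O$. With probability at least $3/4$, both $|b_O|^2\le|b|^2/2$ and $f^TD^{-1}f\le8A|b|^2$. We always have $f^T\Gamma f\le nS|b|^2$. On that event,
$$X\ge\frac{|b|^2}{4(nS+8A)}\ge\frac1{1024\,(Snp^2+8Ap^2)}.$$
Taking expectations proves the claim in both cases. ∎

**Lemma 3** (Mean and covariance together). Let $Q$ have range $R$ and step $\Delta\le1$. Suppose $\|D_i^{-1}1_{i\notin O}\|_{L^\gamma}\le A$ for some $\gamma>1$ and all $i$. Then, for all $\delta,\epsilon\in(0,1)$ and every nonzero score $q$,
$$1-\operatorname{eff}(q)\le\frac{\Delta^2}4+\vartheta(R)+\frac{C_\epsilon Snp^{2-\epsilon}}\delta+17\sqrt\delta .$$
Here $\vartheta$ depends only on $S,M,A,\gamma$, and $\vartheta(R)\to0$ as $R\to\infty$.

*Proof:* Normalize $\operatorname{Var}q=1$. Given $(v,z)$, the $y_i$ are independent unit-variance Gaussians truncated to their cells. Each satisfies the Poincaré inequality $\operatorname{Var}f\le c_iE[f'^2]$. We may take $c_i=1$ for an unbounded cell [9]. We may take $c_i=\Delta^2/\pi^2$ for a bounded cell, since this constant is valid for every logconcave law on an interval of length at most $\Delta$ [12].

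Put $F(v)=E[q\mid v,z]$ and $h_i=E[(\partial_iq)^2\mid v,z]$. Tensorization of the variance and Cauchy–Schwarz give
$$\operatorname{Var}(q\mid v,z)\le\sum_ic_ih_i,\qquad (\partial_iF)^2=\operatorname{Cov}(q,y_i\mid v,z)^2\le c_i^2h_i .$$
By the law of total variance and (7),
$$1-\operatorname{eff}(q)\le E\sum_ic_ih_i+E[\nabla F^TW\nabla F]. \tag{8}$$

Let $\mathcal E$ be the event $|O|\le np/\delta$, which has probability at least $1-\delta$. Split $\nabla F$ into its entries outside and inside $O$. Using $W\preceq D^{-1}$ for the first part and $W\preceq\Gamma$ for the second, we obtain on $\mathcal E$
$$\nabla F^TW\nabla F\le2\sum_{i\notin O}\frac{c_i^2h_i}{D_i}+\frac{2Snp}\delta\sum_{i\in O}h_i . \tag{9}$$
Each $\partial_iq$ is Gaussian. By Hölder's inequality, (2) and (3), the last term has expectation at most $C_\epsilon Snp^{2-\epsilon}/\delta$.

The first sums in (8) and (9) together contribute at most
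$$\sum_iE[\kappa_i(\partial_iq)^2],\qquad \kappa_i=c_i+2c_i^2D_i^{-1}1_{i\notin O}.$$
On a bounded cell, $D_i\ge1-c_i$, so $\kappa_i\le c_i(1+c_i)/(1-c_i)\le\Delta^2/8$. By (2), these cells contribute at most $\Delta^2/4$. An unbounded cell requires $|y_i|\ge R-1$. Applying Hölder's inequality with $1/\gamma+2/k=1$, these cells contribute at most
$$2C_k(1+2A)\max_iP(|y_i|\ge R-1)^{1/k}.$$
Its supremum under (1) defines $\vartheta(R)$.

It remains to treat the complement of $\mathcal E$. Put $\xi=E[\nabla q\mid v,z]$. The third conditional central moment of $y_i$ is $-D_i'$, where $D_i'=D'_{z_i}(v_i)$. Expanding $q$ about $E[y\mid v,z]$ therefore gives
$$\partial_iF=\xi_i-D_i\xi_i-\tfrac12(\partial_i^2q)D_i' .$$
Use $W\preceq\Gamma$ for the first term and $W\preceq D^{-1}$ for the other two. By (5),
$$\nabla F^TW\nabla F\le3\Big(\xi^T\Sigma\xi+\sum_i(\partial_i^2q)^2\Big).$$
By Jensen, Cauchy–Schwarz and (2), the expectation of this quantity over the complement of $\mathcal E$ is at most $3(\sqrt{12\delta}+2\delta)\le17\sqrt\delta$. ∎

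For the converse bounds, we use an interference that an analog receiver removes by averaging. Take $m$ groups of $B$ channels, with $mB\le n$. Let
$$g\sim\mathcal N(0,SI_m),\qquad x_j=g_j-\bar g,$$
where $\bar g$ is the average of the $g_j$. Every channel in group $j$ receives interference $x_j$, and the remaining channels receive none. Set $\mu=0$, and let $b$ be the indicator vector of the $mB$ channels. Condition (1) holds and $\Gamma b=0$, so the unquantized information in direction $b$ is $mB$.

The next lemma lets us attribute this common signal to whichever groups observe it worst. It is in the spirit of the vector-field formula for the Fisher information of a marginal in [11].

**Lemma 4** (Hiding the signal in a few groups). Let $\omega:\mathbb R^m\to\mathbb R^m$ be smooth and bounded, with bounded derivative and $\sum_j\omega_j=1$. In the model above, with $\omega=\omega(g)$,
$$b^TJb\le m^2\,E\Big[B\sum_j\omega_j^2\,\mathcal I(x_j)+\frac{|\omega|^2}S+\|\nabla\omega\|_F^2\Big].$$

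*Proof:* Let $P(z\mid x)$ be the law of the outputs for arbitrary group inputs $x\in\mathbb R^m$, and put $s_j=\partial_j\ln P(z\mid x)$. The derivative of $P_\mu(z)$ in direction $b$ is $E\sum_j\partial_jP(z\mid x)$.

The entries of $h=\mathbf1-m\omega$ sum to zero, so $h^T\nabla_xP=h^T\nabla_g[P(z\mid x(g))]$. Gaussian integration by parts then shows that the score of $z$ is
$$E\Big[m\sum_j\omega_js_j+Z\,\Big|\,z\Big],\qquad Z=\frac{h^Tg}S-\operatorname{div}h .$$
Given $g$, the $s_j$ are independent and centered, with variances $B\mathcal I(x_j)$. Further integration by parts gives $EZ^2=E|h|^2/S+E\operatorname{tr}[(\nabla h)^2]$. The claim follows from Jensen's inequality, $|h|^2=m^2|\omega|^2-m$ and $\operatorname{tr}[(\nabla h)^2]\le m^2\|\nabla\omega\|_F^2$. ∎

We record one consequence for $S\ge1$. Let $\psi\ge0$ be smooth and compactly supported, with $E\psi(g_1)=1$, and write $\|\psi\|=\sup(|\psi|+|\psi'|)\ge1$. Take $m=B=\lfloor\sqrt n\rfloor$ and $m\omega_j=\psi(g_j)+1-\bar\psi$, where $\bar\psi$ is the average of the $\psi(g_j)$. Then
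$$E(1-\bar\psi)^2\le\|\psi\|^2/m,\qquad |m\omega|^2\le2m\|\psi\|^2,\qquad \|m\nabla\omega\|_F^2\le m\|\psi\|^2 .$$
Dividing the bound of Lemma 4 by $mB$ gives
$$\eta_n^{\rm loc}\le2E[\psi(g_1)^2\mathcal I(x_1)]+5\|\psi\|^2/m. \tag{10}$$

*Proof of Theorem 2:* We have $d(t)\le\Delta+(|t|-R)_+$, so (5) gives
$$D_i^{-1}\le2\exp\Big(\tfrac12\big(\Delta+M+(|u_i|-R)_+\big)^2\Big). \tag{11}$$

*Part a), lower bound.* Take $T=\tau\sqrt{\ln n}$ with $\tau=\sqrt{S(1-\alpha)}$, so that $np^2=n^\alpha$. Split $\{|u_i|\le T\}$ into the events $k\le|u_i|<k+1$, each of probability at most $e^{-k^2/(2S)}$. By (11), uniformly under (1),
$$E[D_i^{-1}1_{i\notin O}]\le n^{\max_{[0,\tau]}f+o(1)},\qquad f(t)=\frac{(t-r)_+^2}2-\frac{t^2}{2S}.$$
The function $f$ is nonpositive on $[0,r]$ and convex on $[r,\tau]$. By (4), $f(\tau)=\alpha$, so its maximum is $\alpha$. Lemma 2 gives $\eta_n^{\rm loc}\ge n^{-\alpha-o(1)}$.

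*Part a), upper bound.* Fix $\kappa\in(\frac{1-\alpha}2,1)$ and put
$$m=\lceil n^\kappa\rceil,\qquad B=\lfloor n/m\rfloor,\qquad s=\sqrt{2\ln B}.$$
Apply Lemma 4 with $\omega_j=n^{g_j}/\sum_kn^{g_k}$. Then $|\omega|\le1$. The matrix $\nabla\omega=(\operatorname{diag}\omega-\omega\omega^T)\ln n$ is positive semidefinite with trace at most $\ln n$, so $\|\nabla\omega\|_F\le\ln n$.

By (4), $r+\sqrt{2-2\kappa}<\sqrt{2S\kappa}$. Hence $mP(g_1>R+s+2)$ grows at least as a positive power of $n$. Also, $P(\bar g>1)\le e^{-m/(2S)}$. The event $\max_jx_j\ge R+s+1$ therefore has probability $1-o(1/n)$.

On this event, groups with $x_j<R+s$ have $\omega_j\le1/n$. By (6), all other groups have $\mathcal I(x_j)\le(1+s)/B$. Consequently,
$$B\,E\sum_j\omega_j^2\mathcal I(x_j)\le2+s+o(1).$$
Thus $b^TJb=O(m^2\ln^2n)$, and $\eta_n^{\rm loc}\le n^{2\kappa-1+o(1)}$. Now let $\kappa$ decrease to $(1-\alpha)/2$.

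For $\eta_n^{\rm all}$, place independent copies of this example on the two halves of the array. The product of their linear scores is a score for the cross-covariance. By independence, its efficiency is the product of their efficiencies.

*Part b).* Since $r>\sqrt S-1$, we can choose $\tau>\sqrt S$ and $\beta$ with $(1-r/\tau)_+<\beta<1/\sqrt S$. Take $T=\tau\sqrt{\ln n}$. Then $np^{2-\epsilon}\to0$ for small $\epsilon>0$.

For large $n$ and $|u_i|\le T$, we have $(|u_i|-R)_+\le\beta|u_i|$. By (11), $D_i^{-1}1_{i\notin O}$ is uniformly bounded in $L^\gamma$ for any fixed $\gamma\in(1,1/(\beta^2S))$. Lemma 2 gives the first claim. Lemma 3 gives the second, on letting $n\to\infty$ and then $\delta\to0$. ∎

*Proof of Theorem 1:* Every ADC has some finite range and step. If $S<1$, then (11) bounds $D_i^{-1}$ in $L^\gamma$ for $1<\gamma<1/S$, independently of $n$ and $R$. Part a) follows from Lemma 1.

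For b), use Lemma 3 with $T=\infty$ and $p=0$, and let $\delta\to0$. Then choose $\Delta$ small and $R$ large. Part c) is Theorem 2a) with $r=0$.

For d), (5) gives $E[D_i^{-1}]\le2Ee^{u_i^2/2}\le2/\sqrt{1-S}$, and Lemma 1 applies. Now let $S=1$. With $\phi$ and $\Phi$ the standard normal density and distribution function,
$$\frac1{\mathcal I(t)}=\frac{\Phi(t)\Phi(-t)}{\phi(t)^2}\sim\frac1{|t|\phi(t)}\qquad(|t|\to\infty),$$
so $E[1/\mathcal I(g_1)]=\infty$. In (10), take $\psi$ proportional to $\chi/\mathcal I$, where $0\le\chi\le1$ is a smooth cutoff. Since $\bar g\to0$ in probability,
$$\limsup_n\eta_n^{\rm loc}\le\frac{2}{E[\chi(g_1)/\mathcal I(g_1)]}.$$
The right side tends to zero as $\chi$ increases to 1. ∎

*Proof of Theorem 3:* For $\beta\in(0,1)$, write $\rho=(1+\beta)/(1-\beta)$.

For sufficiency, take $\beta$ slightly below $1/\sqrt S$ and $T=\sqrt{2S\ln n}$. Place thresholds at $0$ and at $\pm\rho^k$ for $0\le k\le\lceil\ln T/\ln\rho\rceil$. Their number is $(1+o(1))\ln\ln n/\ln\rho$, which is eventually at most $(1+\varepsilon)L_n$. If $|u_i|\le T$, then $d(v_i)\le1+M+\beta|u_i|$. Since $\beta^2S<1$, (5) bounds $E[D_i^{-1}1_{i\notin O}]$ uniformly. Also $np^2=1/n$, so Lemma 2 gives the claim.

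For necessity, take $\beta$ slightly above $1/\sqrt S$. The set $\{\ln\ln n\le|t|\le\frac12\sqrt{\ln n}\}$ contains $(1-o(1))\ln\ln n/\ln\rho$ of the disjoint intervals $\pm(\rho^k,\rho^{k+1})$. This eventually exceeds $(1-\varepsilon)L_n$, so one of them contains no threshold. Its midpoint $t$ satisfies $d(t)\ge\beta|t|$ and $|t|\to\infty$.

In (10), let $\psi$ be a fixed smooth bump translated to $[t-1,t+1]$ and scaled so that $E\psi(g_1)=1$. Then
$$\|\psi\|\le e^{t^2/(2S)+O(|t|)}\le n^{1/8+o(1)},$$
so the last term of (10) tends to zero. If $\psi(g_1)\ne0$ and $|\bar g|\le1$, then $d(x_1)\ge\beta|t|-2$. By (6) and $E\psi(g_1)^2\le\|\psi\|$,
$$E[\psi(g_1)^2\mathcal I(x_1)]\le e^{-(\beta^2-1/S)t^2/2+O(|t|)}+\|\psi\|^2e^{-m/(2S)}\to0.\qquad∎$$

## SINGLE CHANNELS

We still owe the scalar estimates used above. They explain where the threshold lies. The curvature of a channel decays roughly as $e^{-t^2/2}$ at large inputs $t$, while such inputs have density roughly $e^{-t^2/(2S)}$. The two rates meet at $S=1$.

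**Lemma 5** (Distance to a threshold controls information). The bounds (5) and (6) hold for every ADC.

*Proof:* The function $\ln p_K(t)+t^2/2$ is the log-Laplace transform of $\phi1_K$. Its derivatives are the cumulants of $t+w_1$ conditioned on $K$. Hence $D_K=1-\sigma^2$, where $\sigma^2$ is the conditional variance.

This variance increases with the interval. Indeed, if $w_1$ is conditioned on $(a,b)$ and has conditional mean $\nu$, then
$$\partial_b\sigma^2=\frac{\phi(b)}{\Phi(b)-\Phi(a)}\big[(b-\nu)^2-\sigma^2\big]\ge0,$$
because a nonnegative logconcave variable has variance at most its squared mean [13]. The left endpoint is treated by reflection.

The cell $K$ lies in a half-line whose endpoint is within $d(t)$ of $t$. If $t\in K$, take the nearest threshold as the endpoint, and otherwise take $t$ itself. By reflection, it suffices to treat conditioning on $w_1\le b$ with $|b|\le d(t)$. In that case,
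$$1-\sigma^2=\frac{\phi(b)}{\Phi(b)^2}\int_{-\infty}^b\Phi\;\ge\;\frac{\sqrt{2\pi}\,\phi(b)}{\Phi(b)^2}\int_{-\infty}^b\Phi\phi=\tfrac12e^{-b^2/2}.$$

Next, $D_K''$ is minus the fourth cumulant, so $D_K''\le2\sigma^4\le2$. Hence
$$0\le D_K(t+h)\le D_K(t)+hD_K'(t)+h^2\quad\text{for all }h,$$
which gives $(D_K')^2\le4D_K$.

Finally, $\mathcal I(t)=\operatorname{Var}E[w_1\mid Q(t+w_1)]\le1$. If $s\le d(t)$, the output is a function of $Y=w_11_{|w_1|\ge s}$, and $E[w_1\mid Y]=Y$ by symmetry. Therefore
$$\mathcal I(t)\le EY^2=2s\phi(s)+2\Phi(-s)\le(1+s)e^{-s^2/2}.\qquad∎$$

## SIGNAL PROCESSING APPLICATIONS

*Likelihood against linear combining.* Take sign quantizers, $\mu=0$ and any $S\in(0,1)$. Let the two halves of the array receive interference $\sqrt S\,g$ and $\frac12\sqrt S\,g$, for one standard normal $g$. Let the signal direction $b$ equal $1$ on the first half and $-2$ on the second. Then $\Gamma b=0$, and Theorem 1d) guarantees information at least $\frac54n\sqrt{1-S}$.

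Now consider a linear statistic $a^Tz$ of the signs, and let $A_1,A_2$ be the sums of its weights over the two halves. The derivative of its mean is $O(|A_1|+|A_2|)$. Its variance is at least $\operatorname{Var}E[a^Tz\mid g]\ge c_S(A_1^2+A_2^2)$, because $1$, $\Phi(\sqrt Sg)$ and $\Phi(\sqrt Sg/2)$ are linearly independent. Its squared sensitivity divided by its variance thus stays bounded. In this measure, the score of the logconcave likelihood of [4] improves on every linear combiner by a factor of order $n$.

*Dither.* For $S\ge1$, add independent Gaussian noise of variance $2S-1$ before each sign quantizer. The ratio of interference to noise is then at most $1/2$. At $\mu=0$, Lemma 1 and rescaling give
$$J\succeq(\Gamma+4\sqrt2\,S\,I)^{-1}\succeq\frac1{6S}\,\Sigma^{-1},$$
where $\Sigma$ is the covariance before dithering. For $S>1$, a dithered one-bit array therefore beats every fixed undithered ADC by a power of $n$ in the worst case.

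*Converter design.* Avoiding all clipping can require a range of about $\sqrt{2(S+1)\ln n}$. For $S>1$, Theorem 2 shows that any range a fixed factor above $(\sqrt S-1)\sqrt{\ln n}$ suffices for inference. At $S=4$, this is less than a third as much. When only the mean is of interest, Theorem 3 shows that geometrically spaced thresholds are asymptotically optimal, with a base just below $(\sqrt S+1)/(\sqrt S-1)$.

These results concern Fisher information under the least favorable Gaussian interference, and a particular array may lose much less. For the covariance, our positive results need a step no larger than the noise standard deviation and a sufficiently wide range. We have not determined whether three levels suffice for the covariance when $S<1$, or whether the exponent $2\alpha$ in Theorem 2a) is exact.
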